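# Optimal Single Parameter Inference in Non-sparse Logistic Regression with Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately one logistic coefficient can be tested when the other coefficients are dense, the nuisance covariates have an unknown sub-Gaussian law, and $p\ge n^{1+\gamma}$. The minimax separation at a null value $\beta_0\neq0$ is $n^{-\rho+o(1)}$, with an explicit $\rho<1/2$ that depends on $\beta_0$. The worst case over $\beta_0$ is $\exp\{-(2+o(1))(\log\log n)^2/\tau^2\}$, where $\tau$ is the sub-Gaussian scale of the nuisance index. One moment test attains both rates.

## 1 Introduction

In genetic studies, the effect of an exposure on a binary outcome is adjusted for far more markers than there are subjects. Many markers may have small effects, and their joint distribution is unknown. The question is what can then be learned about the exposure coefficient.

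Under sparsity, inference in generalized linear models is well developed. Van de Geer et al. (2014) debiased the Lasso. Ning and Liu (2017) used decorrelated scores. Ma et al. (2021) gave global and simultaneous tests for the logistic model.

In linear models, sparsity of the coefficients can be dropped. Zhu and Bradic (2018) assumed instead that the exposure has a sparse regression on the other covariates. Bradic et al. (2022) proved that the rate $n^{-1/2}$ is attainable when that regression has $o(\sqrt n/\log p)$ terms. Lu (2026) found the minimax rate without either kind of sparsity when $p>n$ and $p\asymp n$.

Less is known for dense logistic models. Sur and Candès (2019) and Chen et al. (2024) treated $p\asymp n$. Kong and Valiant (2018) estimated the best classification error for well-conditioned Gaussian designs with unknown covariance, with a sample size exponent that tends to one as the error tends to zero. Shi and Zhang (2022) proposed a test for $p/n\to\infty$ with a sparse exposure model, and stated that it extends to sub-Gaussian designs. Their working response contains a Taylor remainder, which depends on the unknown coefficients and need not be small in a dense model. What the data alone allow in their setting was therefore left open.

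We answer this question for $p\ge n^{1+\gamma}$, for any $\gamma>0$. Let $\sigma^2$ be the residual variance of the exposure. The minimax separation for testing $\beta_*=\beta_0\ne0$ is
$$
n^{-\rho(\beta_0)+o(1)},\qquad \rho(\beta)=\frac{\beta^2\sigma^2}{2\beta^2\sigma^2+\tau^2}. \tag{1.1}
$$
So a polynomial rate is possible for $p$ as large as $e^{\sqrt n}$, with no model for the nuisance covariates. The rate $n^{-1/2}$ is impossible, even for a randomized exposure and a well-conditioned design. To our knowledge, both conclusions are new.

First, we treat the nuisance index as a random intercept with unknown law, as in Follmann and Lambert (1989). It cannot be ignored, because odds ratios are not collapsible (Gail et al., 1984). Then we recover the slope from the tail of the response curve. This is a form of identification at infinity (Chamberlain, 1986), and the closest rate result we know is that of Ishwaran (1996) for Weibull mixtures. Finally, we prove that observing the nuisance covariates does not improve the exponent. This is the hardest step, because the index is an exact linear function of them. Kong and Valiant (2018) proved a related impossibility result for the noise variance of a Gaussian linear model. Here a non-Gaussian perturbation must be hidden, which we do with a martingale shared by the two hypotheses.

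Section 2 constructs the test. Section 3 states its size, power and optimality. Section 4 gives examples. All proofs are in the supplement.

## 2 Single parameter significance test

### 2.1 Notations

Let $f(t)=e^t/(1+e^t)$. Let $\varphi$ be the standard Gaussian law and $\|\cdot\|_\varphi$ the norm of $L^2(\varphi)$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. The class $\mathcal F_\tau$ consists of the laws $F$ with $\int e^{at}\,dF(t)\le e^{a^2\tau^2/2}$ for all real $a$. Positive constants $c,C$ may change between lines and do not depend on $n$ or $p$. Throughout, $n\le p\le e^{\sqrt n}$.

### 2.2 Model and hypothesis

We observe $n$ independent copies of $(y,z,W)\in\{0,1\}\times\mathbb R\times\mathbb R^{p-1}$, where
$$
P(y=1\mid z,W)=f(\beta_*z+W^T\theta_*),\qquad z=W^T\omega+u, \tag{2.1}
$$
and $u\sim N(0,\sigma^2)$ is independent of $W$. The parameters $\theta_*,\omega,\sigma$ and the law of $W$ are unknown. We test $H_0:\beta_*=\beta_0$.

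Put $G=u/\sigma$, and call $\eta=W^T(\theta_*+\beta_*\omega)$ the nuisance index. Let $F_*$ be its law. Define
$$
\psi_{b,F}(g)=\int f(bg+t)\,dF(t),\qquad a_k(b,F)=\int\psi_{b,F}\,h_k\,d\varphi .
$$
Since $\eta$ and $G$ are independent, we have the moment conditions
$$
E[y\,h_k(G)]=a_k(\beta_*\sigma,F_*),\qquad k=0,1,\dots \tag{2.2}
$$

### 2.3 Debiased moments

Set $m=\lceil\log^3n\rceil$ and $\lambda=\log n\sqrt{\log p/n}$. Split the sample into three parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of nearly equal size.

On $\mathcal D_1$, compute the Lasso estimator $\hat\omega$ of $\omega$ with penalty $\lambda$, and its mean squared residual $\hat\sigma^2$. Put $\hat G=(z-W^T\hat\omega)/\hat\sigma$.

On $\mathcal D_2$, let $\bar a_k$ be the average of $yh_k(\hat G)$. Let $\hat\mu_k$ be the coordinatewise median of the means of $yh_k'(\hat G)W/\hat\sigma$ over $\lceil24\log p\rceil$ disjoint blocks of nearly equal size.

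On $\mathcal D_3$, let $\hat\Sigma$ be the average of $WW^T$. Let $\hat v_k$ minimize $v^T\hat\Sigma v$ subject to $\|\hat\Sigma v-\hat\mu_k\|_\infty\le\sqrt m\lambda$, with $\hat v_k=0$ if this is infeasible. Define
$$
\hat a_k=\bar a_k-\frac1{|\mathcal D_3|}\sum_{i\in\mathcal D_3}\hat v_k^TW_i\,(z_i-W_i^T\hat\omega).
$$
This correction follows Javanmard and Montanari (2014) and Bradic et al. (2022).

### 2.4 Test statistic

We measure how well (2.2) can be fitted under $H_0$ by
$$
T_n(\beta_0)=\min_{F\in\mathcal F_\tau}\Big[\sum_{k=0}^m\{\hat a_k-a_k(\beta_0\hat\sigma,F)\}^2\Big]^{1/2}.
$$
This is a convex problem in a law on the real line, and $\theta_*$ is never estimated. The test rejects when $T_n(\beta_0)>r_n$, where $r_n=\log^7n/\sqrt n$.

## 3 Theoretical results

### 3.1 Size property

Fix positive constants $\sigma,\tau,B$ and $M\ge1$.

**Assumption 3.1.** In model (2.1):

(i) $Ee^{a^TW}\le e^{M\|a\|_2^2/2}$ for all $a$, and the eigenvalues of $\Sigma=EWW^T$ are at least $1/M$;

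(ii) $s_\omega:=\max(1,\|\omega\|_0)\le\sqrt n/\log p$;

(iii) $|\beta_*|\le B$ and $F_*\in\mathcal F_\tau$.

Let $\mathcal P_n$ be the resulting class of distributions. Part (i) describes a well-conditioned sub-Gaussian design. Part (ii) is weaker than the sparsity condition of Shi and Zhang (2022). Part (iii) bounds the signal strength, and every entry of $\theta_*$ may be nonzero.

**Theorem 1.** *We have $\sup_{P\in\mathcal P_n}P\{T_n(\beta_*)>r_n\}\to0$.*

**Corollary 1.** *The set $\mathcal C_n=\{\beta_0\in[-B,B]:T_n(\beta_0)\le r_n\}$ covers $\beta_*$ with probability tending to one, uniformly over $\mathcal P_n$.*

### 3.2 Power property

**Theorem 2.** *Fix $\underline\beta>0$. With probability tending to one, uniformly over $\mathcal P_n$, every $\beta_0\in\mathcal C_n$ satisfies the following.*

*(i) If $\beta_0\beta_*\le0$, then $|\beta_*-\beta_0|\le Cr_n$.*

*(ii) If $\beta\in\{\beta_0,\beta_*\}$ and $|\beta|\ge\underline\beta$, then $|\beta_*-\beta_0|\le n^{-\rho(\beta)}e^{C\sqrt{\log n}}$.*

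*(iii) In all cases, $|\beta_*-\beta_0|\le\exp\{-(2-o(1))(\log\log n)^2/\tau^2\}$.*

Thus the test has power tending to one beyond these distances, including against dense alternatives.

The exponent comes from a balance of two errors. Near $G=-t$, the response curve is estimated with error about $e^{t^2/4}/\sqrt n$. The index is large enough to offset the exposure there with probability at most $e^{-\beta^2\sigma^2t^2/(2\tau^2)}$. Equating the two gives (1.1).

A point estimator does not need $\tau$. Take the smallest $\tau'\ge0$ for which the set $\mathcal C_n$ built from $\mathcal F_{\tau'}$ is nonempty, and choose any of its elements. The minimum exists by weak compactness. Since the classes are nested, this estimator obeys the bounds of Theorem 2.

### 3.3 Optimality property

Fix $\alpha\in(0,1/2)$. Let $\Delta_n(\beta_0)$ be the infimum of those $h>0$ for which some test of $\beta_*=\beta_0$ against $|\beta_*-\beta_0|\ge h$ has both error probabilities at most $\alpha$, uniformly over $\mathcal P_n$. The main result is as follows.

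**Theorem 3.** *For every $\gamma>0$ there is $M_0=M_0(\gamma,\tau)$ with the following property. If $M\ge M_0$ and $n^{1+\gamma}\le p\le e^{\sqrt n}$, then*
$$
\Delta_n(\beta_0)=n^{-\rho(\beta_0)+o(1)}\quad\text{for each fixed }0<|\beta_0|\le B,\qquad \Delta_n(0)=n^{-1/2+o(1)},
$$
*and*
$$
\sup_{|\beta_0|\le B}\Delta_n(\beta_0)=\exp\Big\{-\frac{2+o(1)}{\tau^2}(\log\log n)^2\Big\}.
$$
*The lower bounds hold even if $\sigma$ is known and $\omega=0$.*

In particular, no confidence interval computed from the data has both uniform coverage and length $O_P(n^{-1/2})$ over sub-Gaussian designs. The best uniform length decreases faster than every power of $1/\log n$, and more slowly than every power of $1/n$.

## 4 Examples

### 4.1 Values of the exponent

Formula (1.1) depends only on the strength of the exposure relative to the nuisance.

| $\beta_0^2\sigma^2/\tau^2$ | $1/10$ | $1/2$ | $1$ | $2$ | $10$ |
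|---|---|---|---|---|---|
| $\rho(\beta_0)$ | $1/12$ | $1/4$ | $1/3$ | $2/5$ | $10/21$ |

### 4.2 Related models

The proofs of Theorems 1 and 2 do not use that $\eta$ is linear in $W$. They allow any index independent of $u$ with law in $\mathcal F_\tau$, including nonlinear effects and unmeasured covariates. The lower bounds remain valid when $W$ is discarded. Hence Theorem 3 also gives the minimax rates for the slope of a Gaussian regressor in a logit model with an unknown sub-Gaussian random intercept.

The loss depends on having only one binary response. With two conditionally independent responses $y,y'$, Gaussian integration by parts gives $E[uy]=\beta_*\sigma^2E[y(1-y')]$. If $u$ is observed, this yields the rate $n^{-1/2}$ in every dimension.

## 5 Conclusion

A coefficient of a dense logistic regression can be inferred at a polynomial rate under an unknown sub-Gaussian design. When $p\ge n^{1+\gamma}$, the best exponent is $\rho(\beta_0)<1/2$.

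The results have limits. The test is asymptotically conservative, and its logarithmic factors are not tuned for practice. The exponent uses the Gaussian exposure residual. The lower bound requires $M\ge M_0$ and does not cover $p\le n^{1+o(1)}$.

## References

Bickel PJ, Ritov Y, Tsybakov AB (2009) Simultaneous analysis of Lasso and Dantzig selector. Ann Statist 37:1705–1732

Bradic J, Fan J, Zhu Y (2022) Testability of high-dimensional linear models with nonsparse structures. Ann Statist 50:615–639

Chamberlain G (1986) Asymptotic efficiency in semi-parametric models with censoring. J Econometrics 32:189–218

Chen X, Liu L, Mukherjee R (2024) Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103

Diakonikolas I, Kane DM, Stewart A (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS

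Follmann DA, Lambert D (1989) Generalizing logistic regression by nonparametric mixing. J Amer Statist Assoc 84:295–300

Gail MH, Wieand S, Piantadosi S (1984) Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika 71:431–444

Ishwaran H (1996) Uniform rates of estimation in the semiparametric Weibull mixture model. Ann Statist 24:1572–1585

Javanmard A, Montanari A (2014) Confidence intervals and hypothesis testing for high-dimensional regression. J Mach Learn Res 15:2869–2909

Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626

Lu J (2026) Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875

Ma R, Cai TT, Li H (2021) Global and simultaneous hypothesis testing for high-dimensional logistic regression models. J Amer Statist Assoc 116:984–998

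Ning Y, Liu H (2017) A general theory of hypothesis tests and confidence regions for sparse high dimensional models. Ann Statist 45:158–195

Rudelson M, Zhou S (2013) Reconstruction from anisotropic random measurements. IEEE Trans Inform Theory 59:3434–3447

Shi Y, Zhang Q (2022) Single parameter inference of non-sparse logistic regression models. arXiv:2211.04725

Sur P, Candès EJ (2019) A modern maximum-likelihood theory for high-dimensional logistic regression. PNAS 116:14516–14525

Talagrand M (2011) Mean Field Models for Spin Glasses, Volume I. Springer

Van de Geer S, Bühlmann P, Ritov Y, Dezeure R (2014) On asymptotically optimal confidence regions and tests for high-dimensional models. Ann Statist 42:1166–1202

Vershynin R (2010) Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027

Zhu Y, Bradic J (2018) Significance testing in non-sparse high-dimensional linear models. Electron J Statist 12:3312–3364

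# Supplement

## A Proof of Theorem 1

Write $a_k^*=a_k(\beta_*\sigma,F_*)$ and $e_n=\log^2n/\sqrt n$, so that $s_\omega\lambda^2\le e_n$.

**Lemma 1.** *With probability tending to one, uniformly over $\mathcal P_n$,*
$$
|\hat\sigma-\sigma|\le Ce_n,\qquad \sum_{k=0}^m(\hat a_k-a_k^*)^2\le C\log^{13}n/n .
$$

*Proof.* We use the standard Lasso bounds (Bickel et al., 2009, Theorem 7.2, with the restricted eigenvalue condition from Rudelson and Zhou, 2013). They apply under Assumption 3.1(i), since $s_\omega\log p=o(n)$ and $\lambda\gg\sqrt{\log p/n}$. With probability tending to one, $\|\hat\omega-\omega\|_1\le Cs_\omega\lambda$. Moreover, both $\|\hat\omega-\omega\|_2^2$ and the average of $\{W^T(\hat\omega-\omega)\}^2$ on $\mathcal D_1$ are at most $Cs_\omega\lambda^2$.

With probability tending to one, the average of $Wu$ on $\mathcal D_1$ has sup norm at most $\lambda$. Expanding the squared residuals gives the first claim. Condition on $\mathcal D_1$ and these events.

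We have $\hat G=\kappa G+R$, where $\kappa=\sigma/\hat\sigma$ and $R=W^T(\omega-\hat\omega)/\hat\sigma$. The variable $R$ is independent of $G$ and sub-Gaussian with variance proxy $Ce_n$.

On polynomials of degree at most $m$ in $L^2(\varphi)$, the operators $d/dg$ and $g\,d/dg$ have norms at most $\sqrt m$ and $2m$. Exponentiating them gives, for any such polynomial $q$,
$$
\|q(\kappa\,\cdot+t)\|_\varphi\le Ce^{\sqrt m|t|}\|q\|_\varphi,\qquad \|q(\kappa\,\cdot)-q\|_\varphi\le Cme_n\|q\|_\varphi .
$$
Hence $Eh_k(\hat G)^2\le C$, and $E[h_k'(\hat G)^2(a^TW)^2]\le Cm$ for unit vectors $a$. In particular, $\mu_k=E[yh_k'(\hat G)W]/\hat\sigma$ satisfies $\|\mu_k\|_2\le C\sqrt m$. Taylor's formula reads
$$
h_k(\kappa G)=h_k(\hat G)-Rh_k'(\hat G)+R^2\int_0^1t\,h_k''(\kappa G+tR)\,dt .
$$
Multiplying by $y$ and taking expectations, we get
$$
|E\bar a_k-(\omega-\hat\omega)^T\mu_k-a_k^*|\le Cme_n. \tag{A.1}
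$$

By the Chebyshev and Hoeffding inequalities, each coordinate of $\hat\mu_k-\mu_k$ exceeds $C\sqrt{m\log p/n}$ in absolute value with probability at most $p^{-3}$. Bernstein's inequality and a union bound then show that, with probability tending to one, $v=\Sigma^{-1}\mu_k$ is feasible and $v^T\hat\Sigma v\le Cm$ for all $k\le m$. On this event,
$$
\hat v_k^T\hat\Sigma\hat v_k\le Cm,\qquad \|\hat\Sigma\hat v_k-\mu_k\|_\infty\le2\sqrt m\lambda .
$$
Apart from the term bounded in (A.1), the error $\hat a_k-a_k^*$ equals
$$
(\bar a_k-E\bar a_k)+(\omega-\hat\omega)^T(\mu_k-\hat\Sigma\hat v_k)-\frac1{|\mathcal D_3|}\sum_{i\in\mathcal D_3}\hat v_k^TW_iu_i .
$$
The first term has variance at most $C/n$. The second is at most $C\sqrt m\,e_n$. Given $\mathcal D_2$ and the $W_i$, the third is centered Gaussian with variance at most $Cm/n$. Sum the squares over $k$ and apply Markov's inequality. Since $m^3e_n^2\asymp\log^{13}n/n$, the second claim follows. ∎

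**Proof of Theorem 1.** Since $0\le f'\le1/4$,
$$
\|\psi_{b,F}-\psi_{b',F}\|_\varphi\le|b-b'|/4. \tag{A.2}
$$
Take $F=F_*$ in the definition of $T_n(\beta_*)$. Lemma 1 and Bessel's inequality give $T_n(\beta_*)\le C\log^{6.5}n/\sqrt n\le r_n$ with probability tending to one. ∎

## B Proof of Theorem 2

The map $\zeta=\tanh(s/4)$ sends the strip $|\operatorname{Im}s|<\pi$ onto the unit disc, and
$$
|\operatorname{Im}s|\le4\arctan|\zeta|\le\pi-2(1-|\zeta|).
$$
Also, $|1+e^{-v}|$ is at least $1$ if $|\operatorname{Im}v|\le\pi/2$, and is always at least $|\sin\operatorname{Im}v|$. Therefore
$$
|f(\kappa s+t)|\le(1-|\zeta|)^{-1}\qquad(-1\le\kappa\le1,\ t\in\mathbb R). \tag{B.1}
$$

**Lemma 2.** *Fix $c_0>0$. Let $\kappa\in[c_0,1]$, let $\eta_1,\eta_2$ have laws in $\mathcal F_\tau$, and put $D(s)=Ef(s+\eta_2)-Ef(\kappa s+\eta_1)$. For all $x\ge C$,*
$$
1-\kappa\le e^{Cx}\Big\{\int_{-x-3}^{-x}|D(s)|\,ds+e^{-\kappa^2x^2/(2\tau^2)}\Big\}.
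$$

*Proof.* Let $k=\lceil\kappa x/\tau^2\rceil$. For every real $v$,
$$
\Big|f(v)-\sum_{j=1}^{k-1}(-1)^{j-1}e^{jv}\Big|\le e^{kv}.
$$
So for $s\le-x$, the function $D(s)$ is a linear combination of $e^{js}$ and $e^{j\kappa s}$, $1\le j<k$, up to an error of at most
$$
2e^{-k\kappa x+k^2\tau^2/2}\le Ce^{-\kappa^2x^2/(2\tau^2)}.
$$
The coefficient of the term $e^{\kappa s}$ is $-Ee^{\eta_1}$, and $Ee^{\eta_1}\ge1$ because $E\eta_1=0$.

Let $Ug(s)=g(s+1/k)$. Apply the operator $\prod_a(I-e^{-a/k}U)$, where $a$ runs through the list $1,\dots,k-1,\ 2\kappa,\dots,(k-1)\kappa$. It removes all the other exponentials. Its coefficients have absolute sum at most $4^k$, and its shifts lie in $[0,2]$. It multiplies $e^{\kappa s}$ by
$$
\prod_a\big(1-e^{-(a-\kappa)/k}\big)\ge\frac{1-\kappa}{2k}\prod_{j=2}^{k-1}\frac{\kappa(j-1)^2}{4k^2}\ge(1-\kappa)e^{-Ck}.
$$
Integrating the resulting inequality over $s\in[-x-3,-x-2]$ proves the lemma. ∎

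**Lemma 3.** *Let $|b|,|b'|\le B\sigma$ and $F,F'\in\mathcal F_\tau$ satisfy $\|\psi_{b,F}-\psi_{b',F'}\|_\varphi\le\varepsilon$. Put $\Lambda=\log(1/\varepsilon)$. The following bounds hold uniformly as $\varepsilon\to0$.*

*(i) If $bb'\le0$, then $|b-b'|\le C\varepsilon$.*

*(ii) If $|b|\ge\underline\beta\sigma$, then $|b-b'|\le\varepsilon^{2\rho(b/\sigma)}e^{C\sqrt\Lambda}$.*

*(iii) In all cases, $|b-b'|\le\exp\{-(2-o(1))\log^2\Lambda/\tau^2\}$.*

*Proof.* Integration by parts gives $a_1(b,F)=b\,Ef'(bG+\eta)$ with $\eta\sim F$. The expectation lies in $[c,1/4]$, because $E\eta^2\le\tau^2$. This proves (i).

By reflection, we may now assume that the two slopes are $0<b_1\le b_2$. We may also assume $b_2\ge\exp(-\log^3\Lambda)$, since otherwise there is nothing to prove. The formula for $a_1$ then gives $\kappa=b_1/b_2\ge c_0$. The function $D$ of Lemma 2 satisfies
$$
ED(b_2G)^2\le\varepsilon^2. \tag{B.2}
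$$

For (ii), both slopes are bounded below. Take $x=b_2t$, where $t^2\{1/4+b_1^2/(2\tau^2)\}=\Lambda$. By (B.2) and the Cauchy–Schwarz inequality, the integral in Lemma 2 is at most $\varepsilon e^{t^2/4+Ct}$. Hence
$$
1-\kappa\le e^{Ct}e^{-b_1^2t^2/(2\tau^2)}=e^{Ct}\varepsilon^{2\rho(b_1/\sigma)}.
$$
In particular, $(b_2-b_1)\Lambda\to0$. So $b_1$ can be replaced by $b_2$ in the exponent at the cost of a constant.

For (iii), regard $D$ as a function $\tilde D$ of $\zeta$. By (B.1), $|\tilde D|\le2/(1-|\zeta|)$, so its $j$th Taylor coefficient is at most $4\cdot2^j$ in absolute value. Let $R_0=\min(b_2,1)/100$. By (B.2), the root mean square of $\tilde D$ on $[-R_0,R_0]$ is at most $C\varepsilon$.

The Taylor polynomial of degree $k=\lceil\Lambda/\log50\rceil$ approximates $\tilde D$ within $C\varepsilon$ on $|\zeta|\le R_0$. Expand it in Legendre polynomials of $\zeta/R_0$. The $j$th Legendre polynomial is bounded by $(1+\sqrt2)^j$ on the unit disc. Thus
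$$
\sup_{|\zeta|\le R_0}|\tilde D|\le C4^k\varepsilon\le C\varepsilon^{1/2}.
$$
Now take
$$
x=2\log\Lambda-12\log\log\Lambda,\qquad R_1=\tanh\{(x+3)/4\},\qquad R_2=(1+R_1)/2 .
$$
Apply Hadamard's three circles theorem with radii $R_0<R_1<R_2$. The inner circle has weight
$$
\frac{\log(R_2/R_1)}{\log(R_2/R_0)}\ge\frac{ce^{-x/2}}{\log^3\Lambda}=\frac{c\log^3\Lambda}{\Lambda}.
$$
Hence $|D|\le Ce^{x/2}\exp(-c\log^3\Lambda)$ on $[-x-3,-x]$. Lemma 2 gives $1-\kappa\le\exp\{Cx-\kappa^2x^2/(2\tau^2)\}$. Since $\kappa\ge c_0$, this first shows that $\kappa\to1$, and then proves (iii). ∎

**Proof of Theorem 2.** Since $|f|\le1$ on $|\operatorname{Im}v|\le1$, Cauchy's estimate gives $|\psi_{b,F}^{(r)}|\le r!\,|b|^r$. Apply Parseval's identity to this derivative with $r=\lceil\log n\rceil$. For $|b|\le B\sigma$ and large $n$,
$$
\sum_{k>m}a_k(b,F)^2\le\Big(\frac{r^2b^2}{m-r}\Big)^r\le\frac1n .
$$
On the event of Lemma 1, this bound and (A.2) show that each $\beta_0\in\mathcal C_n$ has some $F\in\mathcal F_\tau$ with $\|\psi_{\beta_0\sigma,F}-\psi_{\beta_*\sigma,F_*}\|_\varphi\le2r_n$. Apply Lemma 3 with $\varepsilon=2r_n$. ∎

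## C Proof of Theorem 3

Lemma 4 trades a change of slope for a change in the law of the index. Lemma 5 writes the index as a linear function of finitely many covariates, so that the hypotheses nearly agree once the last covariate is removed. Lemma 6 shows that this last covariate can be hidden in high dimension.

For odd $N\ge3$, put
$$
\vartheta_i=\frac{(2i-1)\pi}{2N},\qquad t_i=2\log\tan(\vartheta_i/2)\quad(1\le i\le N),\qquad x=2\log(2N).
$$
The nodes $t_i$ are symmetric, include zero, and lie in $[-x,x]$.

**Lemma 4.** *For $0<\delta<1$ there is a real $N\times N$ matrix $\Gamma$ with the following properties. Its columns sum to one, it commutes with the reflection $i\mapsto N+1-i$, and $\|\Gamma-I\|_{1\to1}\le C\delta N^5$. For all $i$ and all real $s$,*
$$
\Big|f\big((1-\delta)(s+t_i)\big)-\sum_j\Gamma_{ji}f(s+t_j)\Big|\le C\delta N^6|\tanh(s/4)|^{N-1}. \tag{C.1}
$$

*Proof.* We have $\tanh(t_i/2)=-\cos\vartheta_i$ and $\tanh(s/2)=2\zeta/(1+\zeta^2)$. The addition formula for $\tanh$ gives
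$$
f(s+t_i)=\frac{1-\cos\vartheta_i}2+\frac{\zeta\sin^2\vartheta_i}{1-2\zeta\cos\vartheta_i+\zeta^2}
=\frac{1-\cos\vartheta_i}2+\sum_{k\ge1}\sin\vartheta_i\sin(k\vartheta_i)\,\zeta^k .
$$
For $\nu\in\mathbb R^N$, let $\Phi\nu$ list the total mass of $\nu$ and the Taylor coefficients of orders $0,\dots,N-2$ of $\sum_i\nu(i)f(s+t_i)$. With $\hat\nu_k=\sum_i\nu(i)\cos k\vartheta_i$, these entries are
$$
\hat\nu_0,\qquad(\hat\nu_0-\hat\nu_1)/2,\qquad(\hat\nu_{k-1}-\hat\nu_{k+1})/2\quad(1\le k\le N-2).
$$
Discrete cosine inversion reads $N\nu(i)=\hat\nu_0+2\sum_{k=1}^{N-1}\hat\nu_k\cos k\vartheta_i$. So $\Phi$ is invertible and $\|\nu\|_1\le CN^2\|\Phi\nu\|_\infty$.

Let $E_i(s)=f((1-\delta)(s+t_i))-f(s+t_i)$. On the disc $|\zeta|\le1-1/N$, we have $|s+t_i|\le2x$. By (B.1) and $f'(v)=f(v)f(-v)$, it follows that $|E_i|\le C\delta N^3$ there. The Taylor coefficients of $E_i$ of order below $N$ obey a bound of the same order.

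Choose $\nu^{(i)}$ so that $\Phi\nu^{(i)}$ consists of zero followed by the first $N-1$ of these coefficients. Then $\|\nu^{(i)}\|_1\le C\delta N^5$. Let $\nu^{(i)}$ be column $i$ of $\Gamma-I$. The reflection property follows from uniqueness and $f(-v)=1-f(v)$.

The difference in (C.1) vanishes to order $N-1$ at $\zeta=0$, and is at most $C\delta N^6$ on $|\zeta|\le1-1/N$. Schwarz's lemma proves (C.1) on that disc. For the remaining real $s$, we have $|\zeta|^{N-1}\ge1/e$, while the difference is at most $C\delta N^5$. ∎

**Lemma 5.** *Fix $J\ge5$. For all large odd $N$ there is $\delta$ with $\log\delta=-x^2/(2\tau^2)+O(x)$ and the following property. For each real $b$ and each $w\in\{0,1\}$, there are a law $P_w$ of $(y,G,V)$, with $V\in\mathbb R^J$, and a linear function $S$ of $V$, such that:*

*(a) $G\sim\varphi$ is independent of $V$, the law of $S$ is in $\mathcal F_\tau$, and*
$$P_w(y=1\mid G,V)=f\big((1-w\delta)(bG+S)\big);$$

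*(b) $EV=0$, $\operatorname{Cov}(V)\succeq cI$, and the density of $V$ given $(y,G)$ at $t\in\mathbb R^J$ is at most $Ce^{-\|t\|_2^2}$;*

*(c) $E[V_j\mid y,G,V_1,\dots,V_{j-3}]=0$ for $3\le j\le J$;*

*(d) the $\chi^2$ divergence of the law of $(y,G,V_1,\dots,V_{J-1})$ under $P_1$ from its law under $P_0$ is at most*
$$
C\delta^2N^{12}\,E\big[e^{|s|}\tanh^{2N-2}(s/4)\big],\qquad s=bG+\xi,
$$
*where $\xi$ is uniform on $[-\tau/2,\tau/2]$ and independent of $G$.*

*The constants depend only on $J$ and $\tau$.*

*Proof.* **Step 1: a common martingale.** Define $\varpi$ by $4N\varpi=P(\tau|G|\ge x+\tau)$, and put $\delta=\varpi N^{-6}$. Then $\|\Gamma^{\pm1}-I\|_{1\to1}\le C\varpi/N$.

Consider two bases of $\mathbb R^N$: the standard basis $e_i^0$, and $e_i^1=\Gamma e_i^0$. Write $\nu^w(i)$ for the coordinates of $\nu$ in basis $w$. Their sum does not depend on $w$.

Let $\nu_0$ put mass $\varpi$ on each nonzero node and the remaining mass on zero. Put $K=J-1$ and $w_j=j\bmod2$. For $j=1,\dots,K$, draw $I_j$ from $\nu_{j-1}^{w_j}$ and set
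$$
\nu_j=\tfrac12\big(\nu_{j-1}+e_{I_j}^{w_j}\big),\qquad Y_j=2t_{I_j}-\sum_it_i\,\nu_{j-1}^{w_j}(i).
$$
The vector $\nu_j$ is a convex combination of $\nu_0$, with weight $2^{-j}$, and vectors from the two bases. Hence, for large $N$ and both values of $w$,
$$
\nu_j^w(i)\ge2^{-j}\nu_0(i)-C\varpi/N\ge2^{-j-1}\nu_0(i). \tag{C.2}
$$
So all the draws are from probability vectors.

Let $\mathcal H_j$ be generated by $I_1,\dots,I_j$. Then $\nu_j$ is a martingale. Define linear maps $A_w$ by $A_we_i^w=t_ie_i^w$. Expanding the product gives $E[Y_j\nu_j\mid\mathcal H_{j-1}]=A_{w_j}\nu_{j-1}$. Therefore
$$
E[Y_j\nu_K\mid\mathcal H_k]=A_{w_j}\nu_k\qquad(k<j). \tag{C.3}
$$

**Step 2: the two laws.** Let $\xi,\xi_1,\dots,\xi_K$ be uniform on $[-\tau/2,\tau/2]$, and let $G\sim\varphi$. These variables are independent of each other and of the draws of nodes. Everything so far is the same under both laws.

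Under $P_w$, draw $I$ from $\nu_K^w$, put $S=t_I+\xi$, and generate $y$ from $(G,S)$ as in (a). Let $K_w\in\{K-1,K\}$ have parity $w$. With $\tilde Y_j=Y_j+\xi+\xi_j$, define
$$
V_1=\tilde Y_1,\quad V_2=\tilde Y_2,\quad V_j=\tilde Y_j-\tilde Y_{j-2}\ \ (3\le j\le K),\quad V_J=S-\tilde Y_{K_w}.
$$
Then $S=V_J+\sum_{j\le K,\ w_j=w}V_j$, which is linear in $V$.

The variable $I$ has law $\nu_0^w$. This law is symmetric and puts mass at most $2N\varpi$ on nonzero nodes. For $k\ge1$, the choice of $\varpi$ gives
$$
ES^{2k}\le(\tau/2)^{2k}+2N\varpi(x+\tau)^{2k}\le\tau^{2k}EG^{2k}.
$$
The odd moments vanish, so (a) holds.

**Step 3: properties (b) and (c).** In the same way, each $t_{I_j}$ is centered and sub-Gaussian. By Jensen's inequality, so are $Y_j$ and $V$.

The vector $V$ is the sum of a discrete vector and an independent, fixed, invertible linear image of $(\xi,\xi_1,\dots,\xi_K)$. This gives $\operatorname{Cov}(V)\succeq cI$. It also bounds the density of $V$ at $t$ by
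$$
CP(\|V\|_2\ge\|t\|_2-C)\le Ce^{-c\|t\|_2^2}.
$$
Since $|(\log f)'|\le1$, conditioning on $(y,G)$ multiplies the density by at most $e^{|S|}/Ee^{-|S|}$. A bound of the same form therefore persists. Divide $V$ by a large constant, the same under both laws. This gives (b) and affects none of the other claims.

By (C.3), for $k<j$,
$$
E[Y_j1\{I=i\}\mid\mathcal H_k]=(A_{w_j}\nu_k)^w(i).
$$
The right side depends on $j$ only through its parity, and equals $t_i\nu_k^w(i)$ when $w_j=w$. Thus
$$
E[Y_j-Y_{j-2}\mid I,\mathcal H_{j-3}]=0\quad(3\le j\le K),\qquad E[t_I-Y_{K_w}\mid I,\mathcal H_{K-2}]=0 .
$$
For $j\ge3$, the uniform variables appearing in $V_j$ are centered and independent of $\xi,\xi_1,\dots,\xi_{j-3}$. Hence $E[V_j\mid S,V_1,\dots,V_{j-3}]=0$. Since $(y,G)$ is independent of $V$ given $S$, this proves (c).

**Step 4: property (d).** Condition on $\mathcal H_K$, $G$ and all the uniform variables. These have the same law under $P_0$ and $P_1$, and they determine $V_1,\dots,V_K$. Since $\nu_K^0=\Gamma\nu_K^1$, the two conditional probabilities of $y=1$ differ by at most the right side of (C.1), at $s=bG+\xi$. By (C.2) at the zero node, each value of $y$ has conditional probability at least $ce^{-|s|}$ under $P_0$. The data processing inequality gives (d). ∎

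The next lemma uses hidden direction distributions, as in Diakonikolas et al. (2017). Its proof is a cavity argument in the sense of Talagrand (2011).

**Lemma 6.** *Let $d=\lceil n^{1+\gamma/2}\rceil$ and $J=2r+3$, where $r$ is an integer with $r\gamma>1$. Let $\ell=(y,G)$ and $V$ satisfy (b) and (c) of Lemma 5. Draw $v_1,\dots,v_J$ once, independently and uniformly from the unit sphere of $\mathbb R^d$. Given these, observe $n$ independent copies of $o=(\ell,x_1,\dots,x_J)$, where*
$$
x_j=V_jv_j+(I-v_jv_j^T)\Xi_j \tag{C.4}
$$
*and the $\Xi_j$ are independent $N(0,I_d)$ vectors, independent of $(\ell,V)$. If every $x_J$ is replaced by an independent $N(0,I_d)$ vector, the marginal law of the data changes by $o(1)$ in total variation.*

*Proof.* Let $L(\ell,t)$ be the density of $V$ given $\ell$, relative to $\varphi^J$. By (b), $(1+\|t\|_2^2)L\le C$. Let $Q$ be the product of the law of $\ell$ and $\varphi^{Jd}$. For a function $g(\ell,t)$, write
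$$
g_v(o)=g(\ell,v_1^Tx_1,\dots,v_J^Tx_J).
$$
Given $v=(v_1,\dots,v_J)$, one observation has $Q$-density $L_v$.

Brackets $\langle\cdot\rangle_k$ denote averages over independent draws $v,v',\dots$ from the posterior given the last $k$ observations. Put
$$
R_j=v_j^Tv_j',\qquad q_j=E\langle R_j^2\rangle_n,\qquad \bar q_j=\sum_{i\ge j}q_i .
$$
By Jensen's inequality, $E\langle R_j^2\rangle_k=E\|\langle v_jv_j^T\rangle_k\|_F^2$ is nondecreasing in $k$.

Expand a square integrable $g$ as $\sum_\alpha g_\alpha(\ell)\prod_jh_{\alpha_j}(t_j)$. Hermite orthogonality gives
$$
\int g_vg_{v'}\,dQ=\sum_\alpha Eg_\alpha(\ell)^2\prod_jR_j^{\alpha_j}. \tag{C.5}
$$

**Step 1: two bounds on the overlaps.** Let $X$ be the $k\times d$ matrix of observed vectors $x_j$, where $k\le n$. By (C.4), $XX^T$ dominates $\Xi\Xi^T$ for a standard Gaussian $k\times(d-1)$ matrix $\Xi$. The smallest singular value of $\Xi$ is below $\sqrt{d-1}-\sqrt k-t$ with probability at most $2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). So $XX^T\succeq(d/4)I$ outside an event of probability $2e^{-cd}$.

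Let $\Pi$ project onto the row space of $X$. Then $\Pi v_j=X^+Xv_j$, and $\|X^+\|_{\rm op}^2\le4/d$ outside that event.

The likelihood depends on $v_j$ only through $\Pi v_j$. So the posterior direction of $(I-\Pi)v_j$ is uniform in a space of dimension at least $d-n$. Its contribution to $R_j$ is $O(d^{-1/2})$ in each fixed $L^a$ norm.

A posterior draw and the data have the same joint law as the true $v$ and the data. Thus $Xv_j$ has the law of $k$ independent copies of $V_j$. It follows that, for every fixed $a\ge1$,
$$
\big(E\langle|R_j|^a\rangle_k\big)^{1/a}\le C_a(n/d+d^{-1/2}). \tag{C.6}
$$
Also, outside the exceptional event,
$$
\langle(v_j^T\Pi v_j')^2\rangle_n=\big\|X^+\langle Xv_jv_j^TX^T\rangle_nX^{+T}\big\|_F^2\le16d^{-2}\big\|\langle Xv_jv_j^TX^T\rangle_n\big\|_F^2 .
$$
Let $V_{ij}$ be the value of $V_j$ in observation $i$, and let $\mathcal D$ denote all the data. Separating diagonal and off-diagonal entries gives
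$$
q_j\le C/d+C(n/d)^2\,E\big(E[V_{1j}V_{2j}\mid\mathcal D]\big)^2. \tag{C.7}
$$

**Step 2: predictive densities are rarely small.** Let $L^0=\int L\,d\varphi(t_J)$. Let $Z_v$ be either $L_v^0(o_1)$ or $L_v(o_1)L_v(o_2)$, where $o_1,o_2$ are fresh draws from $Q$. We claim that
$$
P(\langle Z_v\rangle_k<1/2)\le Cn^{-2}. \tag{C.8}
$$
Take $2a$ posterior draws, and let $\Psi$ be the expectation of $\prod_{i=1}^{2a}(Z_{v^i}-1)$ over the fresh observations. It is the integral of a bounded function against a Gaussian law whose covariance is the identity plus entries given by the overlaps. So, as a function of the overlaps, $\Psi$ has bounded derivatives of each fixed order near zero.

Given the labels $\ell$, each factor has mean zero. Hence $\Psi$ vanishes whenever all overlaps involving one of the draws vanish. A monomial of degree less than $a$ omits some draw, so its Taylor coefficient is zero. Thus $|\Psi|\le C\max|R|^a$, where the maximum is over all the overlaps. Away from zero, this bound is trivial. Markov's inequality and (C.6), with $a$ large, prove (C.8).

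**Step 3: a recursion.** Fix $3\le j\le J$, and put $g=t_jL$. By (c), integrating $g$ over $t_{j-2},\dots,t_J$ against the Gaussian law gives zero. So (C.5) yields
$$
\Big|\int g_vg_{v'}\,dQ\Big|\le C\max_{i\ge j-2}|R_i| .
$$
By Bayes' formula,
$$
E\big(E[V_{1j}V_{2j}\mid\mathcal D]\big)^2=E\iint\frac{\langle g_v(o_1)g_v(o_2)\rangle_{n-2}^2}{\langle L_v(o_1)L_v(o_2)\rangle_{n-2}}\,dQ(o_1)\,dQ(o_2),
$$
with $0/0=0$. The integrand is bounded, by the Cauchy–Schwarz inequality and $t_j^2L\le C$. Split according to whether the denominator is below $1/2$. By (C.8), the display is at most
$$
Cn^{-2}+2E\Big\langle\Big(\int g_vg_{v'}\,dQ\Big)^2\Big\rangle_{n-2}\le Cn^{-2}+C\bar q_{j-2}.
$$
Inserting this in (C.7) and summing gives
$$
\bar q_j\le C/d+C(n/d)^2\,\bar q_{j-2}\qquad(3\le j\le J).
$$
Starting from $\bar q_1\le J$, we obtain
$$
\bar q_{J-2}\le C/d+C(n/d)^{2r}=o(1/n). \tag{C.9}
$$

**Step 4: the last block.** Reveal all the data except the vectors $x_J$, and then reveal those vectors one at a time. Use the chain rule, convexity and exchangeability. The Kullback–Leibler divergence of the original law from the modified one is at most $n$ times the mean divergence, from $\varphi^d$, of the law of the first $x_J$ given all the other data.

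Put $\bar L=\langle L_v\rangle_{n-1}$ and $\bar L^0=\langle L_v^0\rangle_{n-1}$. That conditional law has density $\bar L/\bar L^0$. Bounding its divergence by the $\chi^2$ divergence gives the total bound
$$
nE\int\frac{(\bar L-\bar L^0)^2}{\bar L^0}\,dQ. \tag{C.10}
$$
The integral over $x_J$ alone is at most $\sup L$. The event $\{\bar L^0<1/2\}$ does not depend on $x_J$. By (C.8), it contributes $O(1/n)$ to (C.10).

On its complement, apply (C.5) to $g=L-L^0$. We have $g_\alpha=0$ if $\alpha_J=0$. By (c) with $j=J$, we also have $g_\alpha=0$ if $\alpha_J=1$ and $\alpha_{J-1}=\alpha_{J-2}=0$. Every remaining term has degree at least two in the last three coordinates. Hence
$$
E\int(\bar L-\bar L^0)^2\,dQ\le C\bar q_{J-2}.
$$
By (C.9), the bound (C.10) tends to zero. Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorems 1 and 2. The lower bound at $\beta_0=0$ follows from the regular one-parameter submodel with $\theta_*=\omega=0$ and standard Gaussian $W$.

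For the other lower bounds, take $d$ and $J$ from Lemma 6, and take $P_0,P_1$ from Lemma 5 with $b=\beta_0\sigma$. Put $z=\sigma G$. Let $W$ consist of the blocks (C.4), followed by $p-1-Jd$ independent standard normal coordinates.

For each fixed $v$, the variable $S$ is linear in $W$. So (2.1) holds with $\omega=0$, $\beta_*=(1-w\delta)\beta_0$ and $\eta=(1-w\delta)S$. By (a) and (b), this distribution belongs to $\mathcal P_n$ whenever $M\ge M_0(\gamma,\tau)$. Averaging over $v$ gives two priors on $\mathcal P_n$ whose values of $\beta_*$ differ by $|\beta_0|\delta$.

By Lemma 6, we may replace the last block by independent noise under both priors, at a cost of $o(1)$ in total variation. The resulting data are generated from $n$ independent copies of $(y,G,V_1,\dots,V_{J-1})$ by the same Markov kernel. Therefore
$$
n\chi^2\to0\quad\Longrightarrow\quad\Delta_n(\beta_0)\ge|\beta_0|\delta\ \text{ for large }n, \tag{C.11}
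$$
where $\chi^2$ is the divergence in (d).

Put $x'=2\log(N/\log n)$. Since $|\tanh(s/4)|\le\exp(-2e^{-|s|/2})$, we have $\tanh^{2N-2}(s/4)\le n^{-3}$ for $|s|\le x'$. Thus
$$
\chi^2\le Cn^{-3}+e^{-x^2/\tau^2+O(x)}\,E\big[e^{|s|}1\{|s|>x'\}\big],\qquad s=bG+\xi. \tag{C.12}
$$

*Fixed $\beta_0\ne0$.* Fix $\epsilon>0$, and choose odd $N$ so that
$$
x^2\Big(\frac1{\tau^2}+\frac1{2b^2}\Big)=(1+\epsilon+o(1))\log n .
$$
Then $x'/x\to1$, and the expectation in (C.12) is at most $\exp\{-(1-o(1))x^2/(2b^2)\}$. Hence $n\chi^2\to0$. Moreover,
$$
\delta=e^{-x^2/(2\tau^2)+O(x)}=n^{-(1+\epsilon)\rho(\beta_0)+o(1)}.
$$
Apply (C.11) and let $\epsilon\downarrow0$. The constant $M_0$ does not depend on $\epsilon$.

*Worst case over $\beta_0$.* Take $b=1/\log n$, and let $N$ be the smallest odd integer with $x'\ge\tau$. Then $x=2\log\log n+O(1)$. The event $|s|>x'$ implies $|G|>(\tau/2)\log n$, so (C.12) gives $\chi^2=O(n^{-3})$. By (C.11),
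$$
\sup_{|\beta_0|\le B}\Delta_n(\beta_0)\ge\frac{\delta}{\sigma\log n}=\exp\Big\{-\frac{2(\log\log n)^2}{\tau^2}+O(\log\log n)\Big\}.
$$
This matches Theorem 2(iii). ∎
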